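\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{The Sample Cost of Approximate Features\\ in RL with a Generative Model}
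\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LSW20} showed that if $d$ features approximate the action-value function of every policy to within $\epsilon$, then $\tilde O(dH^4/\epsilon^2)$ samples from a generative model yield a policy with error $O(\epsilon\sqrt dH^2)$, where $H=1/(1-\gamma)$. Later work reduced the error to order $\epsilon\sqrt dH$ and placed the sample complexity between $dH/\epsilon^2$ and $dH^4/\epsilon^2$, up to logarithmic factors. We improve both ends. With $S$ states and $A$ actions, a deterministic stationary policy with error $O(\epsilon\sqrt dH)$ can be found from $O(\min\{\log(SA),d\log(dH/\epsilon)\}\,H^3/\epsilon^2)$ samples. This is optimal up to a constant factor when $d$ exceeds a fixed polynomial in $H$ and $\log(1/\epsilon)$, and $\log(SA)$ lies between $\log(dH/\epsilon)$ and roughly $d/H$. For unrestricted $S$ and $A$ the lower bound becomes $\tilde\Omega(dH^2/\epsilon^2)$. In particular, the minimax rate for linear MDPs cannot be attained with features that are only approximately good.
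\end{abstract}

\section{Introduction}

\citet{LSW20} study planning in a discounted MDP when the learner has $d$ features that approximate the action-value functions of all policies to an accuracy of $\epsilon$. Their Theorem 6.1 gives a policy with error $O(\epsilon\sqrt dH^2)$, where $H=1/(1-\gamma)$. \citet{WGKS22} reduce the error to $\tilde O(\epsilon\sqrt dH)$ at the same sample cost, and show that a substantially smaller error requires exponentially many samples. Their upper and lower bounds on the sample complexity differ by a factor of $H^3$. Since their lower bound is tight for linear MDPs, one might guess that it is tight here too. We show that neither bound has the right power of $H$.

After defining the sample complexity (Section~\ref{sec:setup}), we prove a lower bound of order $\log(SA)H^3/\epsilon^2$ over a wide range of parameters (Section~\ref{sec:neg}). The construction uses the approximation error to hide the only actions whose advantage can be collected repeatedly. We then give an algorithm that attains this rate, and that never needs more than $\tilde O(dH^3/\epsilon^2)$ samples however large the MDP is (Section~\ref{sec:pos}). Table~\ref{tab:rates} compares these results with earlier ones.

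\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Error & Samples\\
\midrule
\multicolumn{3}{l}{\emph{Upper bounds}}\\
\citet{LSW20} & $\epsilon\sqrt dH^2$ & $dH^4/\epsilon^2$\\
\citet{Yin22} & $\epsilon\sqrt dH$ & $dH^5/\epsilon^4$\\
\citet{WGKS22} & $\epsilon\sqrt dH$ & $dH^4/\epsilon^2$\\
Theorem~\ref{thm:upper} & $\epsilon\sqrt dH$ & $\min\{\log(SA),d\}\,H^3/\epsilon^2$\\
\midrule
\multicolumn{3}{l}{\emph{Lower bounds}}\\
\citet{WGKS22} & $\epsilon\sqrt dH$ & $dH/\epsilon^2$\\
Theorem~\ref{thm:lower} & $\epsilon\sqrt dH$ & $\min\{\log(SA),d/H\}\,H^3/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Logarithmic factors other than $\log(SA)$ are omitted. The last row requires $d$ and $SA$ to be large enough, as specified in \eqref{eq:regime}.}
\label{tab:rates}
\end{table}

\paragraph{Related work}
The closest work is that of \citet{WGKS22}, whose bounds are the best we know of under the present assumptions. Their planner, like that of \citet{Yin22}, needs only local access to the simulator. Ours uses the full generative model, as \citet{LSW20} do. The need for the factor $\sqrt d$ in the error goes back to \citet{Du20}.

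For a target error $\delta$, the sample complexity scales as $H^3/\delta^2$ in tabular MDPs \citep{AMK13} and as $d^2H^3/\delta^2$ in linear MDPs when $\delta$ is small \citep{Kit23}. \citet{XX26} recently obtained the same power of $H$ for general function classes, assuming exact realisability and a sampling distribution with bounded concentrability. None of these assumptions follows from ours. The origins of the techniques are given in the sections that use them.

\paragraph{Notation}
We let $[n]=\{1,\dots,n\}$. The relation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. For a signed measure $\mu$ and a function $f$ on a finite set, $\mu f=\sum_y\mu(y)f(y)$. The indicator of a set $B$ is $\one_B$.

\section{Problem setup}\label{sec:setup}

Consider an MDP with $S$ states, $A$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and those of an optimal deterministic stationary policy $\pi^*$ are $V^*$ and $Q^*$. The learner knows $\gamma$ and a matrix $\Phi\in\R^{SA\times d}$ with rows $\phi(s,a)$. It adaptively queries pairs $(s,a)$, receiving each time $r(s,a)$ and an independent draw from $P(\cdot\mid s,a)$, and finally returns a policy. A policy is $\delta$-optimal if $V^\pi\ge V^*-\delta$ at every state. Let $\cH^\epsilon_\Phi$ be the set of vectors within $\epsilon$ of the range of $\Phi$ in the maximum norm.

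\begin{definition}
The matrix $\Phi$ is \emph{$\epsilon$-good} for an MDP if $Q^\pi\in\cH_\Phi^\epsilon$ for every deterministic stationary policy $\pi$.
\end{definition}

Fix $d$, $\gamma$ and $\epsilon$. For $\Lambda\in[1,\infty]$, let $T_\delta(\Lambda)$ be the least $T$ with the following property. For all $S,A$ with $\log(SA)\le\Lambda$ and every $\Phi\in\R^{SA\times d}$, some learner makes at most $T$ queries and, in every MDP for which $\Phi$ is $\epsilon$-good, returns a $\delta$-optimal policy with probability at least $1/2$. The returned policy may be randomised and history dependent.

Our algorithm evaluates randomised policies, which requires no further assumption. This follows from the geometry of value functions described by \citet{Dad19}. A short proof is in Appendix~\ref{app:hull}.

\begin{lemma}\label{lem:hull}
If $\Phi$ is $\epsilon$-good, then $Q^\pi\in\cH_\Phi^\epsilon$ for every randomised stationary policy $\pi$.
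\end{lemma}

\section{Negative result}\label{sec:neg}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ for which the following holds. Let $\gamma\ge1/2$, $\epsilon>0$ and $K\ge1$, and set $\delta=K\epsilon\sqrt dH$ and $\ell=\log(dH/\epsilon)$. Suppose that $\delta\le H/1000$ and
\begin{equation}\label{eq:regime}
d\ge C_0(K^2H)^9\ell^{15},\qquad C_0\ell\le\Lambda\le\frac{d}{C_0K^4H\ell^2}.
\end{equation}
Then $T_\delta(\Lambda)\gtrsim d\Lambda H^5/\delta^2$. This remains true if the policy only has to be $\delta$-optimal at one known state.
\end{theorem}

Informally, the construction works as follows. Each action has a colour. Using an ordinary colour ends the decision process with probability $1/17$, and the action's small payoff is then revealed slowly and noisily. One secret colour can be used forever, so that a payoff of order $\delta/H$ adds up to order $\delta$.

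The difficulty is that fixed features must predict the large value of the secret colour, whichever it is, from the small values of the ordinary ones. We arrange for the linear extrapolation of the ordinary transitions to be a \emph{signed} measure whose positive part has mass exactly one. That positive part becomes the transition law of the secret colour.

Hiding an action among many nearly orthogonal ones is familiar from \citet{Du20} and \citet{WAS21}, and slowly absorbing states from \citet{AMK13}. The transitions are built from planted clause distributions of the kind studied by \citet{FPV18}. The colour is concealed by a wiretap code \citep{Wyn75}, which we analyse by soft covering and a union bound, in the manner of \citet{Cuff15}.

\paragraph{Parameters}
Let $c_1$ be a small and $C_1$ a large universal constant, and choose $C_0$ large in terms of both. In the proofs, constants hidden by $\lesssim$ do not depend on these three. Put
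\begin{gather*}
L=\frac{4\delta}{H},\qquad \kappa=\frac1{\lceil C_1K^2H\ell\rceil},\qquad \eta=\kappa\sqrt H,\qquad \beta=\frac{16}{17},\qquad p=\lfloor d/4\rfloor,\\
N=\lceil e^{4\ell}\rceil,\qquad M=\lceil e^{\Lambda/4}\rceil,\qquad T=\lfloor c_1d\Lambda H^3/L^2\rfloor .
\end{gather*}
Then $L=4K\epsilon\sqrt d\le1/250$ and $\kappa H\le1/51$. Also $2\le T\le dH^3/\epsilon^2\le e^{3\ell}\le N/10$. The colours are the elements of $[N]$. The next lemma, proved by a random choice in Appendix~\ref{app:sets}, gives each colour a set and a sign vector.

\begin{lemma}\label{lem:sets}
There exist a finite set $\cI$ and an integer $m$ with $|\cI|(m+1)\le d/4$, and sets $I_z\subset\cI$ and vectors $x_z\in\{\pm1\}^m$ for $z\in[N]$, such that for all distinct $z,z',z''$,
\[
\frac{|I_z|}{|\cI|}=\kappa,\qquad
\left|\frac{|I_z\cap I_{z'}|}{|\cI|}-\kappa^2\right|\le\frac{\kappa^2}{\sqrt H},\qquad
\frac{|I_z\cap I_{z'}\cap I_{z''}|}{|\cI|}\le2\kappa^3,\qquad
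\frac{|\ip{x_z,x_{z'}}|}{m}\le d^{-1/3}.
\]
\end{lemma}

\paragraph{Decision states}
Let $\cY=\cI\times([m]\times\{\pm1\})^3$ and let $\nu$ be uniform on $\cY$. We identify $I_z$ with the set of points of $\cY$ whose first coordinate lies in $I_z$. For $y=(i,(j_t,\sigma_t)_{t=1}^3)$ define $b_{z,t}(y)=\sigma_tx_z(j_t)$ and
\[
f_z=1+\tfrac12(b_{z,1}+b_{z,2}+b_{z,3}),\qquad \chi_z=b_{z,1}b_{z,2}b_{z,3},\qquad Y_z=I_z\cap\{f_z>0\}.
\]
Define measures on $\cY$ by $P_0=\nu$ and, for $z\in[N]$,
\[
P_z(y)=\frac{\one_{I_z}(y)}{\kappa}\Big(f_z(y)-\frac{\chi_z(y)}2\Big)\nu(y),\qquad
\bar P_z(y)=\frac{\one_{I_z}(y)}{\kappa}f_z(y)\nu(y).
\]
The function $f_z-\chi_z/2$ equals $2$ when at least two of the three signs are positive and $0$ otherwise. Hence $P_z$ is a probability measure. The function $f_z$ has mean one. It equals $-1/2$ when all three signs are negative and is at least $1/2$ otherwise. Hence $\bar P_z$ is nonpositive outside $Y_z$, and
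\begin{equation}\label{eq:mass}
\nu(Y_z)=\frac{7\kappa}8,\qquad \bar P_z(Y_z)=\frac{17}{16},\qquad \bar P_z(\cY\setminus Y_z)=-\frac1{16}.
\end{equation}

\paragraph{The MDPs}
The action set is $[N]\times[M]$, and action $(z,j)$ has colour $z$. Each action $a$ has a codeword $u_a$ in $\Theta=\{\pm1/\sqrt p\}^p$, to be chosen shortly. Besides $\cY$, there is a start state $s_0$, a waiting state $w_a$ for each action $a$, and three absorbing states $\oplus,\ominus,\bot$. An action of colour $z$ is \emph{enabled} at $s_0$ and on $Y_z$, and \emph{disabled} on $\cY\setminus Y_z$. We have $\log A\le\Lambda/3$ and $S\le d^3+A+4\le3A$, so $\log(SA)\le\Lambda$.

We use rewards in $[-1/2,1/2]$. Adding $1/2$ to them shifts all values by $H/2$, which is harmless because the features will include a constant. For $\theta\in\Theta$, the \emph{reference} MDP $\cM_\theta$ is defined as follows.
\begin{enumerate}[nosep]
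\item The rewards at $\oplus$ and $\ominus$ are $1/2$ and $-1/2$. All other rewards are zero.
\item At $w_a$, every action stays put with probability $\gamma$. Otherwise it moves to $\oplus$ or $\ominus$ with conditional probabilities $(1\pm\tau\ip{u_a,\theta})/2$, where $\tau=34(1+\gamma)L/(\gamma^2H)\le204L/H\le1/2$.
\item An enabled action $a$ of colour $z$ draws the next state from $P_z$ with probability $\beta$, and otherwise moves to $w_a$.
\item A disabled action draws the next state from $P_0$ with probability $\beta$, and otherwise moves to $\bot$.
\end{enumerate}

The codewords are chosen so that the colour of $\theta$ cannot be learned from the reference MDP. A transcript is the sequence of a learner's queries and the responses to them. The proof is in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
There are codewords with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
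\item $|\ip{u_a,u_{a'}}|\le\eta$ whenever $a\ne a'$.
\item Consider any learner that makes at most $T$ queries. Let $\bbP_\theta$ be the law of its transcript in $\cM_\theta$, and $\bar\bbP$ the average of $\bbP_\theta$ over $\Theta$. For every colour $z$, the total variation distance between $\bar\bbP$ and $\frac1M\sum_{j}\bbP_{u_{(z,j)}}$ is at most $1/10$.
\end{enumerate}
\end{lemma}

Now fix an action $a^\star$, denote its colour by $\star$, and set $\theta=u_{a^\star}$. The \emph{hard} MDP $\cM[a^\star]$ differs from $\cM_\theta$ only at enabled actions $a$ of colour $\star$. These pay $L\ip{u_a,\theta}$ and draw the next state from
\[
P^+(y)=\beta\,\one_{Y_\star}(y)\bar P_\star(y),
\]
which is a probability measure by \eqref{eq:mass}.

Let $\pi$ be a deterministic stationary policy in $\cM[a^\star]$, and let $V$ be the restriction of $V^\pi$ to $\cY$. The Bellman equation at $w_a$ gives $V^\pi(w_a)=\gamma\tau\ip{u_a,\theta}/(2(1-\gamma^2))=17L\ip{u_a,\theta}/\gamma$. Therefore, for $s\in\cY\cup\{s_0\}$,
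\begin{equation}\label{eq:Q}
Q^\pi(s,a)=
\begin{cases}
L\ip{u_a,\theta}+\gamma P^+V&\text{if $a$ is enabled and has colour $\star$},\\
L\ip{u_a,\theta}+\gamma\beta P_zV&\text{if $a$ is enabled and has colour $z\ne\star$},\\
\gamma\beta P_0V&\text{if $a$ is disabled}.
\end{cases}
\end{equation}
Call the pairs in the last two cases \emph{ordinary}.

\paragraph{The features}
The features will represent $z\mapsto\gamma\beta\bar P_zV$ exactly. What is left over is the vector $v\in\R^N$ with
\[
v_\star=\gamma(P^+-\beta\bar P_\star)V,\qquad v_z=\gamma\beta(P_z-\bar P_z)V\quad(z\ne\star).
\]
The following lemma is the main step, and is proved at the end of the section.

\begin{lemma}\label{lem:key}
For every $a^\star$ and every deterministic stationary $\pi$:
\begin{enumerate}[label=(\alph*),nosep]
\item $|Q^\pi(s,a)|\le51\kappa HL\le L$ for all ordinary pairs;
\item $\sum_{z\in Z}v_z^2\lesssim\kappa HL^2$ for all $Z\subset[N]$ with $|Z|\le d$.
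\end{enumerate}
\end{lemma}

To fit $v$, we use the classical estimate of the widths of the Euclidean ball.

\begin{theorem}[\citealp{Kas77,GG84}]\label{thm:width}
For $1\le p\le N$ there is a subspace $E\subset\R^N$ of dimension at most $p$ such that $\min_{u\in E}\norm{x-u}_\infty\lesssim\norm x_2\sqrt{\log(eN/p)/p}$ for all $x\in\R^N$.
\end{theorem}

\begin{proposition}\label{prop:good}
There is a single $\Phi\in\R^{SA\times d}$ that is $\epsilon$-good for $\cM[a^\star]$ for every $a^\star$.
\end{proposition}

\begin{proof}
Let $E'=\{(\bar P_zF)_{z\in[N]}:F\in\R^{\cY}\}$. The measure $\bar P_z$ is a fixed linear function of the numbers $\one_{I_z}(i)$ and $\one_{I_z}(i)x_z(j)$, so $\dim E'\le|\cI|(m+1)\le d/4$. Take $E$ from Theorem~\ref{thm:width}. Let the range of $\Phi$ be spanned by the following functions of a state-action pair, each of which is zero where unspecified:
\begin{itemize}[nosep]
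\item the constant function, the indicator of the disabled pairs, and the function equal to $1$ at $\oplus$ and $-1$ at $\ominus$;
\item for $\vartheta\in\R^p$, the function equal to $\ip{u_a,\vartheta}$ at each enabled pair $(s,a)$ and to $17\ip{u_a,\vartheta}/\gamma$ at each state $w_a$;
\item for $x\in E+E'$, the function equal to $x_z$ at each enabled pair of colour $z$.
\end{itemize}
This space has dimension at most $3+3d/4\le d$ and does not depend on $a^\star$. By \eqref{eq:Q}, the distance from $Q^\pi$ to it in the maximum norm is at most that from $v$ to $E$.

Write $v=v'+v''$, where $v'$ keeps the $d$ entries of largest magnitude. Lemma~\ref{lem:key} gives $\norm{v'}_2\lesssim L\sqrt{\kappa H}$, and $\norm{v''}_\infty\le\norm{v'}_2/\sqrt d$. Applying Theorem~\ref{thm:width} to $v'$,
\[
\min_{u\in E}\norm{v-u}_\infty\lesssim L\sqrt{\frac{\kappa H\ell}d}=4K\epsilon\sqrt{\kappa H\ell}\le\frac{4\epsilon}{\sqrt{C_1}}.
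\]
The left side is therefore at most $\epsilon$ when $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Phi$ from Proposition~\ref{prop:good}. Suppose a learner makes at most $T-1$ queries and, in each hard MDP, returns a policy that is $\delta$-optimal at $s_0$ with probability at least $1/2$. Add one more query $(s_0,a)$, where $a$ is drawn as the first action of the returned policy. Let $D_z$ be the event that some query uses an action of colour $z$.

In $\cM[a^\star]$, always playing $a^\star$ earns $LH=4\delta$ from $s_0$, and by \eqref{eq:Q} no policy earns more. By Lemma~\ref{lem:key}(a), actions of other colours have $Q^*(s_0,a)\le51\kappa HL\le51\kappa\cdot4\delta\le\delta$, since $\kappa\le1/C_1$. A policy with value at least $3\delta$ must thus begin with colour $\star$ with probability at least $2/3$. So $D_\star$ has probability at least $1/3$ in $\cM[a^\star]$.

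The MDPs $\cM[a^\star]$ and $\cM_{u_{a^\star}}$ answer identically until colour $\star$ is first queried. Hence $\bbP_{u_{(z,j)}}(D_z)\ge1/3$ for all $z$ and $j$, and Lemma~\ref{lem:code}(b) gives $\bar\bbP(D_z)>1/5$ for all $z$. But a transcript contains at most $T$ colours, so
\[
\frac N5<\sum_z\bar\bbP(D_z)\le T\le\frac N{10},
\]
a contradiction. Therefore $T_\delta(\Lambda)\ge T\ge c_1d\Lambda H^5/(32\delta^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Inner products and unmarked norms of functions on $\cY$ are those of $L^2(\nu)$. Let $\cZ=\{0,1,\dots,N\}\setminus\{\star\}$. We first record three facts.

First, Lemma~\ref{lem:sets} gives
\begin{equation}\label{eq:overlap}
P_z(I_{z'})\le2\kappa\qquad\text{for }z'\in[N]\text{ and }z\in\{0,\dots,N\}\setminus\{z'\}.
\end{equation}

Second, let $z\ne z'$ be colours and $\varrho=\ip{x_z,x_{z'}}/m$. Under $\nu$, the three pairs $(b_{z,t},b_{z',t})$ are independent of each other and of the first coordinate. Each consists of two uniform signs with correlation $\varrho$. Since $\one_{\{f_{z'}>0\}}=1-\prod_t(1-b_{z',t})/2$ and $|\varrho|^3\le1/d$,
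\begin{equation}\label{eq:corr}
\nu\chi_z=0,\qquad|\ip{\chi_z,\chi_{z'}}|\le\frac1d,\qquad|\ip{\chi_z,\one_{\{f_{z'}>0\}}}|\le\frac1{8d}.
\end{equation}
Given $(b_{z,t})_t$, the probability that $f_{z'}>0$ is within $3|\varrho|/2\le2/\sqrt H$ of $7/8$. Moreover, $P_z(I_{z'})$ is within $\kappa/\sqrt H$ of $\kappa$. With $k=7\kappa/8=P_0(Y_\star)$, this shows that
\begin{equation}\label{eq:flat}
|P_z(Y_\star)-k|\le3\kappa/\sqrt H=3\eta/H\qquad\text{for }z\in\cZ.
\end{equation}

Third, suppose functions $\psi_z$ satisfy $\norm{\psi_z}^2\le a_1$ and $|\ip{\psi_z,\psi_{z'}}|\le a_2$ for $z\ne z'$. Then for nonnegative weights $\omega_z$ and any $F$,
\begin{equation}\label{eq:bessel}
\sum_z\omega_z\ip{\psi_z,F}^2\le\Big(a_1\max_z\omega_z+a_2\sum_z\omega_z\Big)\norm F^2.
\end{equation}
Indeed, this quadratic form has the same nonzero eigenvalues as the matrix $(\ip{\psi_z,\psi_{z'}}\omega_{z'})_{z,z'}$, whose absolute row sums are bounded by the bracket.

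\emph{Step 1: ordinary pairs.}
By \eqref{eq:Q}, $\norm V_\infty\le L+\gamma\norm V_\infty$, so $\norm V_\infty\le LH$. Let $G\subset Y_\star$ be the set of states in $\cY$ where $\pi$ plays an enabled action of colour $\star$. Let $B$ be the maximum of $|Q^\pi|$ over ordinary pairs, so that $|V|\le B$ outside $G$. By \eqref{eq:Q}, \eqref{eq:overlap} and Lemma~\ref{lem:code}(a),
\[
B\le\eta L+\beta(2\kappa LH+B).
\]
Since $\eta\le\kappa H$, we get $B\le51\kappa HL$, which is (a).

\emph{Step 2: decomposing $V$.}
Let $U=\gamma P^+V$ and $q=P^+(Y_\star\setminus G)$. We have $|V-U|\le L$ on $G$ and $|V|\le L$ outside $G$. Thus $|U|\le(1-q)|U|+L$, that is, $q|U|\le L$. As $|U|\le LH$, it follows that $qU^2\le HL^2$.

Let $W$ be the solution of $W=\gamma\beta(W+k(U-W))$. It lies between $0$ and $U$. Write
\begin{equation}\label{eq:split}
V=W+(U-W)\one_{Y_\star}+g+h,
\end{equation}
where
\[
g=(V-U)\one_G-(U-W)\one_{Y_\star\setminus G},\qquad h=(V-W)\one_{\cY\setminus G}.
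\]
On $Y_\star$ we have $P^+\ge\beta\nu/(2\kappa)$, so $\nu(Y_\star\setminus G)\le3\kappa q$. Hence $g$ is supported in $I_\star$ and
\begin{equation}\label{eq:g}
\norm g^2\le\kappa L^2+3\kappa qU^2\le4\kappa HL^2.
\end{equation}

\emph{Step 3: bounding $h$.}
For $z\in\cZ$ put $e_z=\gamma\beta P_zV-W$. For $y\notin G$, let $z(y)$ be the colour of $\pi(y)$ if that action is enabled, and $0$ otherwise. Then \eqref{eq:Q} gives
\begin{equation}\label{eq:hpoint}
|h(y)|\le\eta L+|e_{z(y)}|.
\end{equation}
By \eqref{eq:split} and the choice of $W$,
\begin{equation}\label{eq:e}
e_z=\gamma\beta\big[(P_z(Y_\star)-k)(U-W)+P_zg+P_zh\big].
\end{equation}
Call nonnegative weights $(\omega_z)_{z\in\cZ}$ \emph{flat} if they sum to at most one and $\omega_z\le50\kappa$ for $z\ne0$. Define a norm by $\norm e_\flat^2=\max\sum_z\omega_ze_z^2$, with the maximum over flat weights. Fix flat weights and consider the three terms of \eqref{eq:e}.

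The first is at most $3\eta L$ in magnitude, by \eqref{eq:flat}. For the second, $(P_0g)^2\le\kappa\norm g^2$, and $|P_zg|\le(2/\kappa)\ip{\one_{I_z\cap I_\star},|g|}$ for $z\ne0$. Using \eqref{eq:bessel} with $a_1=2\kappa^2$ and $a_2=2\kappa^3$, and then \eqref{eq:g},
\[
\sum_z\omega_z(P_zg)^2\le\kappa\norm g^2+\frac4{\kappa^2}\cdot102\kappa^3\norm g^2\le(41\eta L)^2.
\]
For the third, let $\mu=\sum_z\omega_zP_z$. Jensen's inequality gives $\sum_z\omega_z(P_zh)^2\le\mu(h^2)$. For a colour $z'$, the states with $z(y)=z'$ lie in $I_{z'}$. By \eqref{eq:overlap} their $\mu$-measure is at most $\omega_{z'}+2\kappa\le52\kappa$. So the weights $\mu(\{y\notin G:z(y)=z'\})$, $z'\in\cZ$, become flat after division by $1.04$, and \eqref{eq:hpoint} yields
\[
\sqrt{\mu(h^2)}\le\eta L+1.02\norm e_\flat .
\]
Since $1.02\beta=0.96$, the triangle inequality gives $\norm e_\flat\le45\eta L+0.96\norm e_\flat$, and thus $\norm e_\flat\lesssim\eta L$. Taking $\omega_0=1$ in the last display,
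\begin{equation}\label{eq:h}
\norm h^2\lesssim\eta^2L^2=\kappa^2HL^2.
\end{equation}

\emph{Step 4: the residual.}
By \eqref{eq:mass} and Step 1, $|v_\star|=\gamma\beta|\bar P_\star(V\one_{\cY\setminus Y_\star})|\le B/17$. Hence $v_\star^2\le9\kappa^2H^2L^2\le\kappa HL^2$, and we may assume $\star\notin Z$. For $z\ne\star$,
\[
v_z=-\frac{\gamma\beta}{2\kappa}\ip{\one_{I_z}\chi_z,V}.
\]
Substitute \eqref{eq:split}. The constant $W$ contributes nothing. For the other terms we use \eqref{eq:corr}, inequality \eqref{eq:bessel} with unit weights, and $|Z|\le d$:
\begin{align*}
\sum_{z\in Z}\ip{\one_{I_z}\chi_z,(U-W)\one_{Y_\star}}^2&\le d\Big(\frac{2\kappa^2}{8d}\Big)^2L^2H^2\le\kappa^3HL^2,\\
\sum_{z\in Z}\ip{\one_{I_z}\chi_z,g}^2=\sum_{z\in Z}\ip{\one_{I_z\cap I_\star}\chi_z,g}^2&\le\Big(2\kappa^2+d\cdot\frac{2\kappa^2}d\Big)\norm g^2\lesssim\kappa^3HL^2,\\
\sum_{z\in Z}\ip{\one_{I_z}\chi_z,h}^2&\le\Big(\kappa+d\cdot\frac\kappa d\Big)\norm h^2\lesssim\kappa^3HL^2.
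\end{align*}
The last two lines use \eqref{eq:g} and \eqref{eq:h}. Dividing by $\kappa^2$ proves (b).
\end{proof}

\section{Positive result}\label{sec:pos}

The upper bound places no restriction on the parameters, and the algorithm does not need to know $\epsilon$.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be $\epsilon$-good, $n\ge3$ and $\alpha\in(0,1)$, and put $\Gamma=\min\{\log(SA),d\log n\}+\log(e/\alpha)$. Algorithm~\ref{alg:main} makes at most $\lceil4Hn\rceil$ queries and returns the deterministic stationary policy $\hat\pi$ that is greedy for a vector $\Phi\hat\theta$. With probability at least $1-\alpha$,
\[
\max_s\big(V^*(s)-V^{\hat\pi}(s)\big)\lesssim\epsilon\sqrt d\,H+H^2\sqrt{\frac{d\,\Gamma}n}.
\]
\end{theorem}

The algorithm runs exponential weights at each state, as in MDP-Expert \citep{EKM09} and Politex \citep{AY19}. Each policy is evaluated with a single roll-out, through the one-point estimator from adversarial linear bandits \citep{BCK12}. Unbiased noisy evaluations also appear in stochastic policy mirror descent \citep{Lan23}, and \citet{JL24} use averaged advantages as a certificate of optimality. The roll-out scheme is that of \citet{ZKZB20}. To obtain one greedy policy rather than a mixture, we use the fact that exponential weights with a fixed learning rate has nonnegative regret \citep[see][]{GM16}. The averaged value function then has a small Bellman residual in both directions.

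We may assume that $\Phi$ has rank $d$. By the theorem of \citet{KW60}, there is a distribution $\rho$ on state-action pairs such that, after a linear change of coordinates,
\begin{equation}\label{eq:design}
\sum_x\rho(x)\phi(x)\phi(x)^\top=I,\qquad\max_x\norm{\phi(x)}_2^2\le2d.
\end{equation}
A \emph{net} of a set of pairs is a maximal subset whose feature vectors are at mutual distance more than $\sqrt{2d/n}$. By comparing volumes, a net has at most $(1+2\sqrt n)^d$ elements. For each state $s$, let $\cA_s$ be the actions in a fixed net of $\{s\}\times[A]$.

\begin{algorithm}[ht]
\textsc{input} $\Phi$, $n$ and $\alpha$
\begin{enumerate}[label=(\arabic*),nosep]
\item Set $\theta_0=0$ and $\lambda=H^{-1}\sqrt{\Gamma/(dn)}$. Repeat (2)--(4) for $t=1,\dots,n$.
\item Let $\pi_t(a\mid s)\propto\one_{\cA_s}(a)\exp(\lambda\ip{\phi(s,a),\theta_{t-1}})$.
\item Draw $X_t\sim\rho$. Start a roll-out at the pair $X_t$ and follow $\pi_t$, stopping after each step with probability $1-\sqrt\gamma$. From its rewards $r_0,r_1,\dots$ form $R_t=\sum_j\gamma^{j/2}r_j$.
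\item Set $\theta_t=\theta_{t-1}+R_t\phi(X_t)$.
\item Obtain $\hat\theta$ by rounding each coordinate of $\theta_n/n$ to the nearest multiple of $H/\sqrt{dn}$. Return the greedy policy for $\Phi\hat\theta$, breaking ties by a fixed rule.
\end{enumerate}
If more than $\lceil4Hn\rceil$ queries would be needed, stop and use $\hat\theta=0$.
\caption{\textsc{exponential weights with single roll-outs}}\label{alg:main}
\end{algorithm}

If $n<16d\Gamma$, the right side in Theorem~\ref{thm:upper} is at least $H/4$ and there is nothing to prove. Assume therefore that $n\ge16d\Gamma$, so that every net has at most $\min\{SA,n^d\}\le e^\Gamma$ elements. We ignore the cap on queries until the end of the proof. Define
\[
\zeta=H\sqrt{\frac{d\Gamma}n}=\lambda dH^2=\frac\Gamma{\lambda n},\qquad\Delta=\epsilon\sqrt d+\zeta,
\]
and
\[
\bar Q=\frac1n\sum_{t=1}^nQ^{\pi_t},\qquad\bar V=\frac1n\sum_{t=1}^nV^{\pi_t},\qquad\bar q=\frac{\Phi\theta_n}n,\qquad
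\Psi(s)=\frac1{\lambda n}\log\Big(\frac1{|\cA_s|}\sum_{a\in\cA_s}e^{\lambda n\bar q(s,a)}\Big).
\]
The proof uses two lemmas. The first is essentially Proposition 4.5 of \citet{LSW20}.

\begin{lemma}\label{lem:ls}
Let $\pi$ be stationary and $w=\sum_x\rho(x)Q^\pi(x)\phi(x)$. Then $\norm{\Phi w-Q^\pi}_\infty\le\epsilon(1+\sqrt{2d})$. Moreover, $|Q^\pi(x)-Q^\pi(x')|\lesssim\Delta$ whenever $\norm{\phi(x)-\phi(x')}_2\le\sqrt{2d/n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:design} and Bessel's inequality, $\norm{\sum_x\rho(x)F(x)\phi(x)}_2\le\norm F_\infty$ for every $F$. By Lemma~\ref{lem:hull} there is a $w'$ with $\norm{Q^\pi-\Phi w'}_\infty\le\epsilon$. Taking $F=Q^\pi-\Phi w'$ gives $\norm{w-w'}_2\le\epsilon$, and the first claim follows. Taking $F=Q^\pi$ gives $\norm w_2\le H$, and the second follows from the first.
\end{proof}

The second lemma shows that $\bar q$ estimates $\bar Q$ and that its soft maximum estimates $\bar V$.

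\begin{lemma}\label{lem:conc}
Fix a pair $x$ and a distribution $\mu$ on states, neither depending on the data. Each of the bounds
\[
|\bar q(x)-\bar Q(x)|\lesssim\Delta,\qquad|\mu(\Psi-\bar V)|\lesssim\Delta
\]
holds with probability at least $1-2e^{-8\Gamma}$.
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the first $t-1$ rounds. Suppose $(Z_t)$ is adapted, with $\lambda|Z_t|\le1$ and $\E_tZ_t^2\le32dH^2$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\E_t\exp(\pm\lambda(Z_t-\E_tZ_t))\le\exp(32\lambda^2dH^2)$. By Markov's inequality, with probability at least $1-2e^{-8\Gamma}$,
\begin{equation}\label{eq:mart}
\Big|\frac1n\sum_{t=1}^n(Z_t-\E_tZ_t)\Big|\le32\lambda dH^2+\frac{8\Gamma}{\lambda n}=40\zeta.
\end{equation}

Let $q_t(x)=R_t\ip{\phi(x),\phi(X_t)}$. Step $j$ of a roll-out is taken with probability $\gamma^{j/2}$, so $\E_t[R_t\mid X_t]=Q^{\pi_t}(X_t)$. Also $0\le R_t\le1/(1-\sqrt\gamma)\le2H$. By \eqref{eq:design} and Lemma~\ref{lem:ls}, for every $x$,
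\begin{equation}\label{eq:moments}
\lambda|q_t(x)|\le4\lambda dH\le1,\qquad\E_tq_t(x)^2\le8dH^2,\qquad|\E_tq_t(x)-Q^{\pi_t}(x)|\le3\epsilon\sqrt d.
\end{equation}
The first bound now follows from \eqref{eq:mart} with $Z_t=q_t(x)$.

For the second, let $\psi_t(s)=\lambda^{-1}\log\sum_a\pi_t(a\mid s)e^{\lambda q_t(s,a)}$. These terms telescope to give $\sum_t\psi_t=n\Psi$. By Jensen's inequality and the same bound on $e^u$,
\[
0\le\psi_t(s)-\sum_a\pi_t(a\mid s)q_t(s,a)\le\lambda\sum_a\pi_t(a\mid s)q_t(s,a)^2.
\]
Together with \eqref{eq:moments}, this gives $|\E_t\psi_t(s)-V^{\pi_t}(s)|\le3\epsilon\sqrt d+8\zeta$. It also gives $|\psi_t(s)|\le2\sum_a\pi_t(a\mid s)|q_t(s,a)|$, so that $\E_t\psi_t(s)^2\le32dH^2$. Finally, $\lambda|\psi_t(s)|\le\lambda\max_a|q_t(s,a)|\le1$. Apply \eqref{eq:mart} with $Z_t=\mu\psi_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cN$ be a net of all state-action pairs. For a deterministic stationary $\pi$, let $S_1,S_2,\dots$ be the states visited after starting at the pair $x$ and following $\pi$. Put $\mu_x^\pi(s)=(1-\gamma)\sum_{j\ge1}\gamma^{j-1}\bbP(S_j=s)$. We claim that with probability at least $1-\alpha/2$,
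\begin{equation}\label{eq:event}
\norm{\bar q-\bar Q}_\infty\lesssim\Delta,\qquad
|\mu_x^\pi(\Psi-\bar V)|\lesssim\Delta\quad\text{for all }x\in\cN,\ \pi\in\{\pi^*,\hat\pi\}.
\end{equation}

If $SA\le n^d$, apply Lemma~\ref{lem:conc} to every pair and to every point mass on states. Otherwise $\Gamma\ge d\log n$. Since $\norm{\theta_n/n}_2\le2H\sqrt{2d}$, each coordinate of $\hat\theta$ takes at most $4d\sqrt{2n}+2\le n^2$ values. Thus $\hat\pi$ lies in a fixed set of at most $n^{2d}$ policies. Apply Lemma~\ref{lem:conc} to every $x\in\cN$, and to every $\mu_x^\pi$ with $x\in\cN$ and $\pi$ in that set or equal to $\pi^*$. The bound on $\bar q-\bar Q$ extends from $\cN$ to all pairs. Indeed, moving to the nearest net point changes $\bar Q$ by $O(\Delta)$, by Lemma~\ref{lem:ls}, and changes $\bar q$ by at most $4dH/\sqrt n\le4\zeta$. In either case there are at most $3e^{3\Gamma}$ events, so the failure probability is at most $6e^{-5\Gamma}\le\alpha/2$.

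Assume \eqref{eq:event}. For every state $s$ we have $0\le\max_{a\in\cA_s}\bar q(s,a)-\Psi(s)\le\zeta$. By Lemma~\ref{lem:ls}, the maxima of $\bar Q(s,\cdot)$ over $\cA_s$ and over all actions differ by $O(\Delta)$. The rounding ensures $\norm{\Phi\hat\theta-\bar q}_\infty\le\zeta$. Therefore
\begin{equation}\label{eq:three}
\Psi(s),\quad\max_a\bar Q(s,a)\quad\text{and}\quad\bar Q(s,\hat\pi(s))\quad\text{are within $O(\Delta)$ of each other.}
\end{equation}
Averaging the Bellman equations gives $\bar Q=r+\gamma P\bar V$. Hence $Q^\pi-\bar Q=\gamma P(V^\pi-\bar V)$, and unrolling this identity gives
\[
Q^\pi(x)-\bar Q(x)=\gamma H\sum_s\mu_x^\pi(s)\big(\bar Q(s,\pi(s))-\bar V(s)\big).
\]
By \eqref{eq:event} and \eqref{eq:three}, it follows that
\[
Q^*(x)\le\bar Q(x)+O(H\Delta),\qquad Q^{\hat\pi}(x)\ge\bar Q(x)-O(H\Delta)
\]
for all $x\in\cN$. By Lemma~\ref{lem:ls} the same holds for all pairs. Using \eqref{eq:three} once more, for every state $s$,
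\[
V^*(s)\le\max_a\bar Q(s,a)+O(H\Delta)\le\bar Q(s,\hat\pi(s))+O(H\Delta)\le V^{\hat\pi}(s)+O(H\Delta).
\]

Finally, each query ends a roll-out with probability $1-\sqrt\gamma\ge1/(2H)$. The cap is exceeded only if a binomial variable with mean at least $2n$ is smaller than $n$. By Chernoff's bound this has probability at most $e^{-n/4}\le\alpha/2$.
\end{proof}

\paragraph{Discussion}
Take $\alpha=1/2$ in Theorem~\ref{thm:upper}, with $n=\lceil\Lambda H^2/\epsilon^2\rceil$ or $n=\lceil d\ell H^2/\epsilon^2\rceil$. Combining the result with Theorem~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:rate}
There are universal constants $K$ and $C$ for which the following holds. Let $\gamma\ge1/2$, $\ell=\log(dH/\epsilon)$, $\delta=K\epsilon\sqrt dH\le H/1000$ and $d\ge CH^9\ell^{15}$. Then
\[
T_\delta(\Lambda)\asymp\frac{\Lambda H^3}{\epsilon^2}\quad\text{for }C\ell\le\Lambda\le\frac d{CH\ell^2},
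\qquad\text{and}\qquad
\frac{dH^2}{\epsilon^2\ell^2}\lesssim T_\delta(\infty)\lesssim\frac{dH^3\ell}{\epsilon^2}.
\]
The upper bounds hold without the conditions on $d$ and $\Lambda$.
\end{corollary}

The exact rate is not confined to the smallest attainable error. Whenever $K$ exceeds a universal constant and the assumptions of Theorem~\ref{thm:lower} hold, the two theorems give $T_\delta(\Lambda)\asymp d\Lambda H^5/\delta^2$. This allows $K$ to be a small power of $d$.

\paragraph{Comparison to linear MDPs}
In terms of $\delta$, Corollary~\ref{cor:rate} says that $T_\delta(\infty)\gtrsim d^2H^4/(\delta^2\ell^2)$. In a linear MDP, $\tilde O(d^2H^3/\delta^2)$ samples suffice for $\delta\le1/H$ \citep{Kit23}. Approximately good features can thus cost an additional factor of $H$ in samples, at an accuracy where learning is still possible with polynomially many.

\section{Conclusions}

How many samples are needed to reach error $O(\epsilon\sqrt dH)$ with $\epsilon$-good features? Over the range in Corollary~\ref{cor:rate} the answer is $\log(SA)H^3/\epsilon^2$, up to a constant factor. Without any restriction, $\tilde O(dH^3/\epsilon^2)$ samples suffice. This improves both the error and the sample size in the theorem of \citet{LSW20} by a factor of $H$.

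Several questions remain. When $\log(SA)$ is much larger than $d/H$, our bounds differ by up to a factor of $H$, ignoring logarithms, and we do not know which is tight. The lower bound needs $d$ to exceed a polynomial in $H$ and $\log(1/\epsilon)$, so it says nothing about a fixed dimension. We have not tried to optimise that polynomial. Lastly, computing the design requires all the features, and it would be interesting to know whether the same sample size is enough under local access.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2019)]{AY19}
Y.~Abbasi-Yadkori, P.~Bartlett, K.~Bhatia, N.~Lazi\'c, Cs.~Szepesv\'ari and G.~Weisz. Politex: Regret bounds for policy iteration using expert prediction. \emph{ICML}, 2019.

\bibitem[Azar et~al.(2013)]{AMK13}
M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

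\bibitem[Bubeck et~al.(2012)]{BCK12}
S.~Bubeck, N.~Cesa-Bianchi and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.

\bibitem[Cuff(2015)]{Cuff15}
P.~Cuff. A stronger soft-covering lemma and applications. arXiv:1508.01602, 2015.

\bibitem[Dadashi et~al.(2019)]{Dad19}
R.~Dadashi, A.~Ali Ta\"iga, N.~Le Roux, D.~Schuurmans and M.~G. Bellemare. The value function polytope in reinforcement learning. \emph{ICML}, 2019.

\bibitem[Du et~al.(2020)]{Du20}
S.~Du, S.~Kakade, R.~Wang and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.

\bibitem[Even-Dar et~al.(2009)]{EKM09}
E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34, 2009.

\bibitem[Feldman et~al.(2018)]{FPV18}
V.~Feldman, W.~Perkins and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing}, 47, 2018.

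\bibitem[Garnaev and Gluskin(1984)]{GG84}
A.~Yu. Garnaev and E.~D. Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR}, 277:1048--1052, 1984.

\bibitem[Gofer and Mansour(2016)]{GM16}
E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103, 2016.

\bibitem[Ju and Lan(2024)]{JL24}
C.~Ju and G.~Lan. Strongly-polynomial time and validation analysis of policy gradient methods. arXiv:2409.19437, 2024.

\bibitem[Kashin(1977)]{Kas77}
B.~S. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.

\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Kitamura et~al.(2023)]{Kit23}
T.~Kitamura, T.~Kozuno, Y.~Tang et~al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. \emph{ICML}, 2023.

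\bibitem[Lan(2023)]{Lan23}
G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.

\bibitem[Lattimore et~al.(2020)]{LSW20}
T.~Lattimore, Cs.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Weisz et~al.(2021)]{WAS21}
G.~Weisz, P.~Amortila and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.

\bibitem[Weisz et~al.(2022)]{WGKS22}
G.~Weisz, A.~Gy\"orgy, T.~Kozuno and Cs.~Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. \emph{NeurIPS}, 2022.

\bibitem[Wyner(1975)]{Wyn75}
A.~D. Wyner. The wire-tap channel. \emph{Bell System Technical Journal}, 54, 1975.

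\bibitem[Xi and Xie(2026)]{XX26}
S.~Xi and T.~Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

\bibitem[Yin et~al.(2022)]{Yin22}
D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c and Cs.~Szepesv\'ari. Efficient local planning with linear function approximation. \emph{ALT}, 2022.

\bibitem[Zhang et~al.(2020)]{ZKZB20}
K.~Zhang, A.~Koppel, H.~Zhu and T.~Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. \emph{SIAM Journal on Control and Optimization}, 58, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:hull}}\label{app:hull}

Fix a state $s$, and let $\pi_a$ agree with $\pi$ except that it plays $a$ at $s$. Split each trajectory at its first visit to $s$. This gives functions $F$ and $D$ on states, with $0\le D\le1$, such that $V^{\pi'}=F+V^{\pi'}(s)D$ for every stationary $\pi'$ that agrees with $\pi$ outside $s$. Put $k_a=r(s,a)+\gamma(PF)(s,a)$ and $m_a=1-\gamma(PD)(s,a)>0$. The Bellman equation at $s$ gives
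\[
V^{\pi_a}(s)=\frac{k_a}{m_a},\qquad V^\pi(s)=\frac{\sum_a\pi(a\mid s)k_a}{\sum_a\pi(a\mid s)m_a}.
\]
So $V^\pi(s)$ is a convex combination of the numbers $V^{\pi_a}(s)$. As $Q^{\pi'}=r+\gamma PV^{\pi'}$ is affine in $V^{\pi'}(s)$, the vector $Q^\pi$ is the same combination of the $Q^{\pi_a}$. The set $\cH_\Phi^\epsilon$ is convex, so the lemma follows by induction on the number of states at which $\pi$ randomises. \qed

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

Let $n_0=\lceil60\ell/\kappa^2\rceil$, $m=\lceil40\ell d^{2/3}\rceil$ and $\cI=[n_0]\times[1/\kappa]$. Independently for each $z$, let $I_z$ be the graph of a uniformly random function $[n_0]\to[1/\kappa]$, and let $x_z$ be uniform on $\{\pm1\}^m$. The first condition always holds.

The sizes of double and triple intersections are binomial, with $n_0$ trials and success probabilities $\kappa$ and $\kappa^2$. By Chernoff's bound and $\kappa\le1/H$, a given instance of the second or third condition fails with probability at most $2\exp(-n_0\kappa^2/3)\le2e^{-20\ell}$. By Hoeffding's bound, a given instance of the fourth fails with probability at most $2\exp(-md^{-2/3}/2)\le2e^{-20\ell}$. There are at most $3N^3\le3e^{15\ell}$ instances, so some choice satisfies all of them. Finally, by \eqref{eq:regime},
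\[
|\cI|(m+1)\lesssim\frac{\ell^2d^{2/3}}{\kappa^3}\lesssim C_1^3(K^2H)^3\ell^5d^{2/3}\le C_1^3C_0^{-1/3}d.
\]
The left side is at most $d/4$ when $C_0$ is large enough. \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\paragraph{Choosing the codewords}
Draw the $u_a$ independently and uniformly from $\Theta$. By \eqref{eq:regime}, $p\eta^2\ge4\Lambda$ when $C_0$ is large. By Hoeffding's bound, (a) fails with probability at most $A^2e^{-p\eta^2/2}\le e^{-\Lambda}$.

Write $\E_\theta$ for the average over $\theta\in\Theta$. Let $\cF$ be the set of functions on $\Theta$ of the form
\[
F(\theta)=\frac{\prod_{t=1}^{T'}(1+\tau\ip{g_t,\theta})}{\E_{\theta'}\prod_{t=1}^{T'}(1+\tau\ip{g_t,\theta'})},\qquad0\le T'\le T,\quad g_1,\dots,g_{T'}\in\Theta.
\]
This set does not depend on the codewords, and $|\cF|\le(2^p+1)^T\le e^{dT}$. For fixed $F\in\cF$ and $z\in[N]$, Hoeffding's bound shows that
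\begin{equation}\label{eq:cover}
\frac1M\sum_{j=1}^M\min\{F(u_{(z,j)}),M^{1/4}\}\ge\E_\theta\min\{F(\theta),M^{1/4}\}-\frac1{20}
\end{equation}
fails with probability at most $\exp(-\sqrt M/200)$. Now $\sqrt M\ge e^{C_0\ell/8}$, whereas $\log(N|\cF|)\le5\ell+e^{4\ell}$. We may therefore fix codewords for which (a) holds and \eqref{eq:cover} holds for all $F$ and $z$.

\paragraph{Information in a transcript}
Consider any learner with at most $T$ queries. It may be randomised and may depend on the codewords. Let $\theta$ be uniform on $\Theta$, and let $\xi$ be the transcript in $\cM_\theta$. Write $\theta^{(i)}$ for $\theta$ with its $i$th coordinate negated, and $\theta_{-i}$ for the other coordinates.

The MDPs $\cM_\theta$ and $\cM_{\theta^{(i)}}$ differ only in the direction of exit from a waiting state. An exit occurs with probability $1/H$. The two biases are at most $1/2$ in magnitude and differ by $2\tau/p$. Bounding relative entropy by the chi-squared divergence, each query contributes at most $\frac1H\cdot\frac43(2\tau/p)^2$. By independence of the coordinates, convexity of relative entropy and the chain rule, the mutual information satisfies
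\[
\mathrm I(\theta;\xi)\le\sum_{i=1}^p\mathrm I(\theta_i;\xi\mid\theta_{-i})\le\sum_{i=1}^p\E_\theta\,\mathrm{KL}(\bbP_\theta\,\|\,\bbP_{\theta^{(i)}})\le\frac{6T\tau^2}{pH}\lesssim\frac{TL^2}{dH^3}\le c_1\Lambda.
\]
Choose $c_1$ so that $\mathrm I(\theta;\xi)\le\Lambda/1000$.

\paragraph{Concealing the colour}
The only factors of $\bbP_\theta(\xi)$ that depend on $\theta$ come from exits from waiting states, and they have the form $1\pm\tau\ip{u_a,\theta}$. Since $\Theta=-\Theta$, we can write $\bbP_\theta(\xi)=\bar\bbP(\xi)F_\xi(\theta)$ with $F_\xi\in\cF$. Using \eqref{eq:cover}, $\E_\theta F_\xi=1$ and $t\log t\ge-1$,
\[
\Big(1-\frac1M\sum_{j=1}^MF_\xi(u_{(z,j)})\Big)_+
\le\frac1{20}+\E_\theta\big[F_\xi\one_{\{F_\xi>M^{1/4}\}}\big]
\le\frac1{20}+\frac{\E_\theta[F_\xi\log F_\xi]+1}{\log M^{1/4}}.
\]
Average over $\xi\sim\bar\bbP$. The left side becomes the total variation distance in (b), and $\E_\theta[F_\xi\log F_\xi]$ becomes $\mathrm I(\theta;\xi)$. The distance is thus at most $1/20+16(\Lambda/1000+1)/\Lambda$, which is at most $1/10$ because $\Lambda\ge C_0$. \qed

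\end{document}
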